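# Alternating Turns Are Exactly Optimal for Many Items with Regular Log-Concave Correlated Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential allocation of indivisible items when the agents' values for an item are correlated. Items are independent, and the values for each item have a smooth, positive and symmetric joint density on the unit cube. Suppose this density is log-concave, or is affiliated with nonincreasing marginals. We prove that, for any fixed number of sincere agents and all sufficiently large numbers of items, the alternating policy (round robin) maximizes the expected utilitarian social welfare. The optimality is exact, and the optimal policy is unique up to renaming the agents. Both cases follow from one inequality on the distribution function, which cannot simply be omitted. For two agents with private affiliated values, we also show that sincere picking is an equilibrium of every policy.

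## 1 Introduction

Indivisible goods are often shared out by letting agents pick them one at a time. The only design choice is the policy, which says who picks at each step. Bouveret and Lang (2011) proposed comparing policies by their expected social welfare. Kalinowski, Narodytska and Walsh (2013) proved that the alternating policy is optimal for two agents with Borda utilities and independent, uniformly random preferences. They asked about more agents and about convex scoring functions.

Independence is a strong assumption. Captains picking teams largely agree on who plays well, whilst heirs with different tastes may disagree systematically. Correlated values have been considered in work on the existence of fair allocations (Dickerson et al. 2014), and particular models of correlation have been used to optimize policies in which each agent makes all her picks consecutively (Bouveret et al. 2023). We know of no published result that identifies the best of all policies for a general class of correlated distributions.

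We prove such a result for sufficiently many items. It holds for any fixed number of agents and any smooth, positive, symmetric density of values on the unit cube that satisfies one inequality. Log-concave densities satisfy this inequality, so the result covers symmetric truncated normal distributions with correlation of either sign. The conclusion is much stronger than asymptotic optimality. With $p$ items the welfare is of order $p$, and exchanging two turns may change it by only order $p^{-2}$. Nevertheless, every policy other than the alternating one and its renamings is strictly worse. Our bound on the number of items depends on the density and is not explicit.

The proof represents picking, under arbitrary correlation, as a differential equation that switches between vector fields at random times. We use this to show that optimal policies are nearly balanced at every scale, and that welfare is strictly supermodular among such policies. The last step is an uncrossing argument, an idea we take from the theory of multimodular functions (Hajek 1985; Altman, Gaujal and Hordijk 2000; Murota 2005).

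## 2 Notation

There are $p$ items and a fixed number $n\ge 2$ of agents. Each item has a vector of values $(V_1,\dots,V_n)\in Q=[0,1]^n$. These vectors are independent and have a common density $f$. Throughout, $f$ is *regular*: it is infinitely differentiable and strictly positive on the closed cube, and invariant under permuting coordinates. Utilities are additive.

A *policy* is a word $\pi\in\{1,\dots,n\}^p$. At turn $t$, agent $\pi_t$ sincerely takes the remaining item she values most. We write $\overline{\mathrm{sw}}(\pi)$ for the expected sum of the utilities. The *alternating policy* is $12\dots n12\dots n\dots$. For $f=1$, an agent's $k$th best item has expected value $(p-k+1)/(p+1)$, and the sorted values are independent of the rankings. Up to scaling, this is the Borda model with full independence.

Let $F$ be the distribution function of $f$, with partial derivatives $F_i$ and $F_{ij}$. Let $\mathbf 1=(1,\dots,1)$. The *diagonal* is the set $\{\zeta\mathbf 1:0<\zeta\le1\}$. Our hypothesis is

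$$F_{11}\le F_{12}\quad\text{on the diagonal.}\tag{$*$}$$

The density is *affiliated* if $f(u\vee v)f(u\wedge v)\ge f(u)f(v)$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

**Proposition 1.** *A regular density satisfies $(*)$ if it is log-concave, or if it is affiliated and its one-dimensional marginal density is nonincreasing.*

*Proof.* If $f$ is log-concave then so is $F$ (Prékopa 1973). For $\zeta<1$, the even function $t\mapsto F(\zeta+t,\zeta-t,\zeta,\dots,\zeta)$ is therefore maximal at $0$, where its second derivative is $2(F_{11}-F_{12})$. The case $\zeta=1$ follows by continuity.

For the second claim, $F_1(x)$ is the marginal density at $x_1$ times $\mathbf P(V_k\le x_k\text{ for all }k\ne1\mid V_1=x_1)$. Under affiliation this probability is nonincreasing in $x_1$ (Milgrom and Weber 1982, Theorem 5). Hence $F_{11}\le0\le F_{12}$. ∎

A nonincreasing marginal density means that value is a convex function of quantile. It is the counterpart of a convex scoring function.

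A sequence of smooth functions on $Q$ is called *bounded*, or *convergent*, if it is so in $C^m(Q)$ for every $m$. By the Arzelà–Ascoli theorem, a bounded sequence that converges pointwise is convergent. We usually omit the index of a sequence.

## 3 Computing the Expected Social Welfare

The *state* is the vector $x\in Q$ in which $x_i$ is agent $i$'s value for her latest pick. Initially $x=\mathbf 1$.

**Lemma 1.** *Suppose $r$ items remain and the state is $x$. Given the earlier picks and the pickers' values for them, the remaining items are independent with density $f/F(x)$ on the box $[0,x]$. If agent $i$ picks next, the new state $x'$ differs from $x$ only in coordinate $i$, and $F(x')=e^{-E/r}F(x)$, where $E$ is a standard exponential variable independent of the past.*

*Proof.* We use induction on the number of picks. Agent $i$'s largest remaining value is at most $z$ with probability $(F(z,x_{-i})/F(x))^r$. So $(F(x')/F(x))^r$ is uniform on $[0,1]$. Given this largest value and the item attaining it, the other items are independent and conditioned to lie in $[0,x']$. ∎

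For $i\ne j$, define

$$a_i=\frac{F}{x_iF_i},\qquad \kappa_{ij}=\frac{FF_{ij}}{F_iF_j},\qquad D_i=-x_ia_i\,\partial_i .$$

We have $F(x)=x_1\cdots x_n\int_Q f(x_1u_1,\dots,x_nu_n)\,du$. Differentiating in $x_i$ removes the factor $x_i$ and replaces $u_i$ by $1$. It follows that $a_i$ and $\kappa_{ij}$ extend to smooth positive functions on $Q$, and that $a_i=1$ when $x_i=0$. The function $\kappa_{ij}$ is the cross-ratio of survival analysis (Oakes 1989). On the diagonal all the $\kappa_{ij}$ have a common value $\kappa$.

Direct differentiation gives $D_iF=-F$ and $D_i\log(F/F_j)=\kappa_{ij}-1$. Hence

$$D_iD_j-D_jD_i=(\kappa_{ij}-1)(D_j-D_i).\tag{1}$$

By Lemma 1, a pick of agent $i$ moves the state along $D_i$ for a duration $E/r$. Let $A_{i,r}u(x)$ be the expectation of a function $u$ at the resulting point. This makes sense for all $x\in Q$. Integration by parts gives

$$A_{i,r}=I+\tfrac1rA_{i,r}D_i.\tag{2}$$

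For a block $\alpha$ of consecutive turns, $A_\alpha$ denotes the product of its operators, written from left to right in order of play.

For a word $\omega$ of length $r$, let $W_\omega(x)$ be the expected welfare from allocating the last $r$ items according to $\omega$, starting in state $x$. Then $\overline{\mathrm{sw}}(\pi)=W_\pi(\mathbf 1)$, and

$$W_{i\omega}=A_{i,r+1}(x_i+W_\omega).\tag{3}$$

**Example 1.** For $f=1$ we have $a_i=1$ and $A_{i,r}x_i=\frac r{r+1}x_i$. So $\overline{\mathrm{sw}}(121)=\frac34(1+\frac12)+\frac23=\frac{43}{24}$. Multiplying by $p+1=4$ gives the Borda welfare $7.17$ computed by Kalinowski et al. (2013).

To describe long words, we let agents move simultaneously. A *control* is a measurable map $\theta$ from $[0,\infty)$ to the probability vectors in $\mathbb R^n$. Its trajectory from $x$ is given by

$$x_k(\tau)=x_ke^{-y_k(\tau,x)},\qquad \dot y_k=\theta_k(\tau)\,a_k(x(\tau)),\qquad y_k(0,x)=0 .$$

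In a word $\omega$ of length $r$, turn $t$ has $r_t=r-t+1$ items available. Playing $\omega$ amounts to using a random control, which equals the unit vector $e_{\omega_t}$ on successive intervals of lengths $E_t/r_t$. If $T_t$ is the end of the $t$th interval, then

$$W_\omega(x)=r\sum_kx_k\,c_{\omega,k}(x),\qquad c_{\omega,k}(x)=\frac1r\,\mathbf E\sum_{t:\,\omega_t=k}e^{-y_k(T_t,x)} .$$

The next two lemmas are proved in the Appendix.

**Lemma 2.** *The following hold uniformly over all controls, times $\tau$ and starting points $x$.*

1. *$\int_\tau^\infty\theta_k(\sigma)x_k(\sigma)\,d\sigma=O(x_k(\tau))$.*
2. *The $x$-derivatives of $y(\tau,x)$ of each positive order are bounded.*
3. *The matrix $J=(\partial\log x_k(\tau)/\partial\log x_l)_{k,l}$ and its inverse are bounded.*

In particular, the functions $c_{\omega,k}$ and $W_\omega/r$ are bounded, and the operators $A_\alpha$ are uniformly bounded on each $C^m(Q)$, however long the block is.

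Controls *converge* if their integrals over every bounded interval converge. Every sequence of controls has a convergent subsequence. The *mean control* of a word is obtained by setting every $E_t=1$, and is continued arbitrarily after the last turn. Words of lengths $r\to\infty$ *converge to $\theta$* if their mean controls do. By rounding, every control is a limit of words of any prescribed lengths tending to infinity. Put

$$c_{\theta,k}(x)=\int_0^\infty e^{-\tau-y_k(\tau,x)}\theta_k(\tau)\,d\tau,\qquad w_\theta(x)=\sum_kx_kc_{\theta,k}(x).$$

The *uniform control* is $\theta=\mathbf 1/n$. Its flow $\Phi^\tau$ is generated by $D=\frac1n\sum_kD_k$. For this control we write $w$ for $w_\theta$, and define

$$\psi_i(x)=\lim_{\tau\to\infty}e^{\tau/n}x_i(\tau)=x_i\exp\Big(-\frac1n\int_0^\infty\big(a_i(\Phi^\tau x)-1\big)\,d\tau\Big).$$

As $a_i-1=O(x_i)$, Lemma 2 shows that the integral converges in every $C^m(Q)$. Note also that $\partial_kw(0)=1/(n+1)$.

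**Lemma 3.** *Let words $\omega$ of lengths $r\to\infty$ converge to $\theta$.*

1. *We have $c_{\omega,k}\to c_{\theta,k}$. For fixed $\tau\ge0$, the number of turns of $k$ among the last $\lfloor e^{-\tau}r\rfloor$ is $r\int_\tau^\infty e^{-\sigma}\theta_k(\sigma)\,d\sigma+o(r)$.*
2. *If a prefix $\alpha$ leaves $(e^{-\tau}+o(1))r$ items, then the random function $y$ at the end of $\alpha$ converges uniformly, in probability, to the function $y(\tau,\cdot)$ of $\theta$. In particular, if $\theta$ is uniform and $u_r\to u$, then $A_\alpha u_r\to u\circ\Phi^\tau$.*

*Moreover, let $\alpha$ be any block of turns, and let $N$ be the product of $r_t/(r_t+1)$ over agent $i$'s turns in $\alpha$.*

3. *We have $A_\alpha(x_i\varphi)=Nx_i\tilde\varphi$ with $\tilde\varphi(0)=\varphi(0)$, and $\tilde\varphi$ is bounded whenever $\varphi$ is. If in addition $\alpha$ is a prefix of $\omega$ leaving $o(r)$ items and $\theta$ is uniform, then $x_i\tilde\varphi-\varphi(0)\psi_i\to0$ for bounded $\varphi$.*

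## 4 Comparison with the Best Preference Mechanism

The best preference mechanism gives every item to the agent who values it most. Let $\mu(x)=\int_{[0,x]}\max_k v_k\,f(v)\,dv$. In state $x$ this mechanism obtains $\mu(x)/F(x)$ per item. We first determine which controls do equally well. This section does not use $(*)$.

**Lemma 4.** *Let $x$ have positive coordinates. Then $\max_\theta w_\theta(x)=\mu(x)/F(x)$. Every maximizing control has a trajectory of the form $x_k(\tau)=\min\{x_k,\zeta(\tau)\}$.*

*Proof.* Let $M_k=\partial_k\mu/F_k$. This is the mean of $\max_l v_l$ over the face $v_k=x_k$ of the box $[0,x]$, weighted by $f$. So $M_k\ge x_k$, with equality exactly when $x_k$ is a largest coordinate.

Along any trajectory, $F(x(\tau))=e^{-\tau}F(x)$ and $\frac{d}{d\tau}\mu=-F\sum_k\theta_kM_k$. Since $0\le\mu\le F$, integration gives

$$\frac{\mu(x)}{F(x)}-w_\theta(x)=\int_0^\infty e^{-\tau}\sum_k\theta_k(\tau)\big(M_k(x(\tau))-x_k(\tau)\big)\,d\tau\ \ge\ 0.$$

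Equality holds exactly when, at almost all times, only largest coordinates move. Giving equal shares to the largest coordinates achieves this, because by symmetry they stay tied. Under any such control, a coordinate is constant while it is below the maximum $\zeta(\tau)$. As $\zeta$ is nonincreasing, a coordinate that reaches the maximum stays there. ∎

Lemmas 3 and 4 show that the alternating policy is asymptotically optimal. So are many other policies, as the last $o(p)$ turns do not affect the limit. Exact optimality constrains these turns as well.

A sequence of policies of lengths $p\to\infty$ is *asymptotically balanced* if, whenever $r_p\le p$ and $r_p\to\infty$, each agent has $(1/n+o(1))r_p$ of the last $r_p$ turns. By Lemma 3(1), such suffixes then converge to the uniform control.

**Proposition 2.** *For every regular density, any sequence of optimal policies of lengths tending to infinity is asymptotically balanced.*

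*Proof.* Let $X(r)$ be the random state when $r$ items remain. Put $m(r)=\mathbf EX(r)$ and $\lambda(r)=\min_km_k(r)/\max_km_k(r)$.

*The state is concentrated.* By Lemma 2(3), $|\partial X_k(r)/\partial E_t|\le CX_k(r)/(p-t+1)$ for $t\le p-r$. We use the Poincaré inequality $\operatorname{Var}u\le4\,\mathbf E|\nabla u|^2$ for functions of independent standard exponentials (see Bobkov and Ledoux 1997). It gives $\operatorname{Var}X_k(r)\le(4C^2/r)\,\mathbf EX_k(r)^2$. Hence $X_k(r)/m_k(r)\to1$ in $L^2$ as $r\to\infty$, uniformly over policies.

*Suffixes converge to maximizing controls.* Suppose $R\to\infty$ and $\lambda(R)\ge1/2$, and put $\varepsilon=\max_km_k(R)$. Pass to a subsequence on which $\varepsilon\to\varepsilon_0\in[0,1]$, $m(R)/\varepsilon\to z$, and the suffixes $\omega$ of length $R$ converge to some $\theta$. By concentration and Lemma 3(1),

$$\frac{\mathbf EW_\omega(X(R))}{\varepsilon R}\to\sum_kz_kc_{\theta,k}(\varepsilon_0z).$$

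Let $f^0$ be the regular density proportional to $f(\varepsilon_0v)$. Its coefficient functions are $a_k(\varepsilon_0v)$, so the limit is $w_\theta(z)$ computed for $f^0$.

Replacing $\omega$ by words that converge to another control cannot increase the welfare. Thus $\theta$ is maximizing, and its trajectory $z(\tau)$ for $f^0$ has the form in Lemma 4. Fix an integer $B>2^n\max f/\min f$. All coordinates of $z$ lie in $[1/2,1]$, and the distribution function of $f^0$ decays like $e^{-\tau}$ along the trajectory. So the trajectory is on the diagonal by time $\log B$. Also, by Lemma 3(2), $m(r)/\varepsilon\to z(\tau)$ whenever $r/R\to e^{-\tau}$.

*No imbalance develops.* We claim that $\lambda(r_p)\to1$ whenever $r_p\to\infty$. Otherwise $\lambda(r_p)<1-\delta$ on a subsequence, for some $\delta\in(0,1/2]$. We may take $r_p$ to be the largest number with this property. As $\lambda(p)=1$, the number $R=\min\{p,Br_p\}$ exceeds $r_p$, so $\lambda(R)\ge1/2$.

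Apply the previous step on a subsequence where $r_p/R\to e^{-\tau}$. Then $z(\tau)$ is off the diagonal. But either $R=p$ infinitely often, in which case the trajectory starts on the diagonal, or $\tau=\log B$. Both are contradictions.

Finally, apply the second step with $R=r_p$. Now $z=\mathbf 1$, so the trajectory stays on the diagonal and every subsequential limit $\theta$ is uniform. Lemma 3(1) completes the proof. ∎

## 5 Optimality of the Alternating Policy

**Theorem 1.** *Let $n\ge2$ and let $f$ be a regular density satisfying $(*)$. There is a $p_0$, depending on $n$ and $f$, such that for every $p\ge p_0$ the policies that maximize the expected utilitarian social welfare are exactly the alternating policy and its renamings.*

We first reduce the theorem to a statement about pairs of local changes. We then estimate the effect of a single change, and finally combine two of them.

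**Moves.** Fix agents $i\ne j$. A *move* is one of the following changes to a policy.

- An *initial move* applies when the first turn belonging to $i$ or $j$ is $i$'s, and gives it to $j$.
- An *interior move* replaces a block $j\gamma i$ by $i\gamma j$, where the possibly empty word $\gamma$ contains neither $i$ nor $j$.
- A *final move* applies when the last turn belonging to $i$ or $j$ is $j$'s, and gives it to $i$.

Take two moves on disjoint blocks of a policy $\pi^{00}$. Let $\pi^{10}$, $\pi^{01}$ and $\pi^{11}$ result from making the earlier move, the later move, and both. The *interaction* of the moves is

$$\overline{\mathrm{sw}}(\pi^{11})-\overline{\mathrm{sw}}(\pi^{10})-\overline{\mathrm{sw}}(\pi^{01})+\overline{\mathrm{sw}}(\pi^{00}).$$

**Proposition 3.** *Suppose $(*)$ holds. In each policy of an asymptotically balanced sequence, choose two moves for the pair $(i,j)$ on disjoint blocks. Then their interaction is positive for all sufficiently large $p$.*

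*Proof of Theorem 1, given Proposition 3.* If the turns of every two agents alternate, then any $n$ consecutive turns belong to different agents, and the policy is a renaming of the alternating one. So suppose that, for infinitely many $p$, there is an optimal policy $\pi$ in which the turns of some fixed $i$ and $j$ do not alternate.

Let $t_1<\dots<t_L$ be the turns of these two agents. A *height function* is a map $h:\{0,\dots,L\}\to\mathbb Z$ with increments in $\{0,1\}$. It encodes the policy that gives $t_l$ to $i$ if $h(l)-h(l-1)=1$ and to $j$ otherwise, and agrees with $\pi$ elsewhere. Let $U(h)$ be the welfare of this policy. Height functions are closed under $\vee$ and $\wedge$. Raising one value by $1$, when this gives a height function, is a move.

If $h_0\le h_1$ are height functions, then $h_1$ can be reached from $h_0$ by such raises. Indeed, among the $l$ with $h_0(l)<h_1(l)$, one that minimizes $2h_0(l)-l$ can be raised.

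Let $h$ encode $\pi$, and let $h'$ encode $\pi$ with $i$ and $j$ interchanged, where $h(L)=h'(L)=0$. By symmetry both policies are optimal. The difference $h-h'$ has steps $\pm1$ and ends at $0$. It has two equal consecutive steps, so some $c\in\{-1,0,1\}$ lies strictly between its minimum and maximum. Replace $h'$ by $h'+c$, which encodes the same policy. The sets $\{h>h'\}$ and $\{h<h'\}$ are now nonempty and at distance at least $2$.

Consider any height function between $h\wedge h'$ and $h\vee h'$. In every suffix, it gives $i$ a number of turns within $2$ of the interval spanned by the numbers that $\pi$ gives to $i$ and $j$. By Proposition 2, every sequence of such policies is asymptotically balanced. So for large $p$, all interactions at all these policies are positive. Otherwise we could select a sequence contradicting Proposition 3.

Choose chains of single raises $(h_s)$ from $h\wedge h'$ to $h$, and $(h'_t)$ from $h\wedge h'$ to $h'$. Each square of the grid $h_s\vee h'_t$ consists of two moves on disjoint blocks. Summing their interactions gives

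$$U(h\vee h')+U(h\wedge h')-U(h)-U(h')>0 .$$

This contradicts the optimality of $h$ and $h'$. ∎

**The effect of a move.** Let $Y=D_j-D_i$. This vector field increases $x_i$ and decreases $x_j$, keeping $F$ fixed. On the diagonal it is a positive multiple of $e_i-e_j$. Part 3 of the next lemma is the only place where $(*)$ is used.

**Lemma 5.** *At every point of the diagonal:*

1. *the derivative of $\Phi^\tau$ maps $Y$ to a positive multiple of $Y$;*
2. *$Y\psi_i>0>Y\psi_j$;*
3. *$Y^2w>0$, provided $(*)$ holds.*

*Proof.* The flow $\Phi^\tau$ commutes with the transposition of $i$ and $j$. Hence on the diagonal $J(e_i-e_j)=\eta(\tau)(e_i-e_j)$ for a continuous function $\eta$ with $\eta(0)=1$. By Lemma 2(3), $\eta$ is bounded away from zero, and so it stays positive. This proves part 1. It also gives $Y\log\psi_i=a_i\lim_{\tau\to\infty}\eta(\tau)>0$, and part 2 follows by symmetry.

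For part 3, let $\bar x=\frac1n\sum_kx_k$. Since $w=\int_0^\infty e^{-\tau}\,\bar x\circ\Phi^\tau\,d\tau$, we have $w-Dw=\bar x$. Put $q=Y^2w$ and $Z=YD-DY$. Applying $Y^2$ gives

$$q-Dq-ZYw-YZw=Y^2\bar x .$$

By (1), $Z=-(\kappa_{ij}-1)Y+Z'$, where

$$Z'=\frac1n\sum_{k\ne i,j}\big[(\kappa_{jk}-\kappa_{ij})(D_k-D_j)-(\kappa_{ik}-\kappa_{ij})(D_k-D_i)\big].$$

The coefficients of $Z'$ vanish on the diagonal. As $w$ is symmetric, so does every function $(D_k-D_l)w$. Thus $Z'w$ vanishes there to second order, and on the diagonal $ZYw=YZw=-(\kappa-1)q$.

Next, $Y\bar x=(F/F_i-F/F_j)/n$. Differentiating once more, we obtain on the diagonal

$$(2\kappa-1)q-Dq=Y^2\bar x=\frac{2F^2\,(F_{12}-F_{11})}{nF_1^3}\ge0 .$$

So $q(x(\tau))\exp\big(-\int_0^\tau(2\kappa-1)\big)$ is nonincreasing along any diagonal trajectory of $D$. This trajectory tends to the origin. Since $\partial_kw(0)=1/(n+1)$, we have $q(\zeta\mathbf 1)=2\zeta/(n+1)+O(\zeta^2)$, which is positive for small $\zeta$. Hence $q$ is positive at the starting point. ∎

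Suppose $r$ items remain at the first turn of a move's block, and let $\omega$ be the part of the policy after the block. We measure the move's effect on the state by an operator $K$, and its effect on welfare by a function $G$. With $g=|\gamma|+1$, put

$$\begin{aligned}
&\text{initial move:}&&K=r(A_{j,r}-A_{i,r}),\\
&\text{interior move:}&&K=\tfrac{r^2}{g}(A_{i\gamma j}-A_{j\gamma i}),&&G=\tfrac rg(W_{i\gamma j\omega}-W_{j\gamma i\omega}),\\
&\text{final move:}&&&&G=W_{i\omega}-W_{j\omega}.
\end{aligned}$$

**Lemma 6.** *Choose a move in each policy of an asymptotically balanced sequence. After passing to a subsequence, the following hold whenever $K$ or $G$ is defined.*

1. *$K$ maps bounded sequences to bounded sequences. If $r\to\infty$, there is a vector field $\tilde Y$, equal on the diagonal to a positive multiple of $Y$, such that $u_p\to u$ implies $Ku_p\to\tilde Yu$.*
2. *$G=x_i\varphi_i-x_j\varphi_j$, where $\varphi_i,\varphi_j$ are bounded and $\varphi_i(0),\varphi_j(0)$ have positive limits. If $r\to\infty$, then $G$ converges to a function $G^\infty$ with $YG^\infty=\kappa Y^2w$ on the diagonal.*

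*Proof.* We may assume that the type of move is fixed, and that $r$ is either constant or tends to infinity. For constant $r$, Lemma 2 shows that $K$ and $G$ are bounded. Asymptotic balance forces $r/p\to1$ for initial moves, $r=O(1)$ for final moves, and $g=o(r)$ for interior moves with $r\to\infty$. For initial moves, (2) gives part 1 with $\tilde Y=Y$.

Now take an interior move with $r\to\infty$. Iterating (2) gives

$$A_{k,r}=I+\frac{D_k}r+\frac{D_k^2}{r^2}+\frac{A_{k,r}D_k^3}{r^3}.$$

Together with (1), this shows that on bounded sequences

$$A_{k,r}A_{l,r-1}-A_{l,r}A_{k,r-1}=\frac{\kappa_{kl}}{r^2}(D_l-D_k)+O(r^{-3}).\tag{4}$$

We pass from $j\gamma i$ to $i\gamma j$ by $2g-1$ adjacent exchanges $lk\to kl$. The pairs $(k,l)$ are $(i,j)$, together with $(i,m)$ and $(m,j)$ for each letter $m$ of $\gamma$. The corresponding fields $D_l-D_k$ sum to $gY$. So, on a subsequence,

$$\frac1g\sum_{(k,l)}\kappa_{kl}(D_l-D_k)\to\tilde Y=\kappa_{ij}Y+Y',$$

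where $Y'$ is a combination of fields $D_l-D_k$ whose coefficients vanish on the diagonal.

Telescope $A_{i\gamma j}-A_{j\gamma i}$ along these exchanges. Each term is an operator of the form (4), with $(1+o(1))r$ in place of $r$, between two blocks of $o(r)$ turns. By (2) and Lemma 2, these blocks act as $I+O(g/r)$ on bounded sequences. This proves part 1.

Telescope $G$ in the same way. By (3), $W_{kl\omega'}-W_{lk\omega'}$ is an operator of the form (4) applied to $x_k+x_l+W_{\omega'}$. Every $\omega'$ that occurs consists of $o(r)$ letters followed by $\omega$. So Lemma 3(1) gives $W_{\omega'}/r\to w$, uniformly over the terms. Hence $G\to G^\infty=\tilde Yw$. On the diagonal, $Yw$ vanishes and $Y'w$ vanishes to second order. Therefore $YG^\infty=\kappa Y^2w$ there.

It remains to decompose $G$. If $x_i=x_j=0$, turns of $i$ and $j$ neither change the state nor earn anything, so $G=0$. Integrating the derivative of $G$ from this set gives $G=x_i\varphi_i-x_j\varphi_j$ with bounded $\varphi_i,\varphi_j$, where $\varphi_i(0)=\partial_iG(0)$ and $\varphi_j(0)=-\partial_jG(0)$.

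We evaluate these using (3) and Lemma 3(3). For a final move both equal $r/(r+1)$. For an interior move and $k\in\{i,j\}$,

$$\varphi_k(0)=\frac rg\Big(\frac r{r+1}-\frac{r-g}{r-g+1}\Big)\big(1+\partial_kW_\omega(0)\big)=\frac{r\,(1+\partial_kW_\omega(0))}{(r+1)(r-g+1)} .$$

This is at least $1/(r+1)$, and it tends to $\partial_kw(0)=1/(n+1)$ if $r\to\infty$. ∎

**Combining two moves.** Near the end of the policy the state is small, and interactions vanish at a rate that depends on the policy. Lemma 3(3) lets us factor out this rate separately for each agent.

*Proof of Proposition 3.* It suffices to show that every subsequence has a further subsequence on which the interaction is positive. Let $r$ and $r'$ items remain at the start of the earlier and the later block. We may assume that $r/p$ and $r'/p$ converge, and that Lemma 6 applies to both moves.

Let $\alpha$ be the turns before the earlier block and $\beta$ the turns between the blocks. The later move does not affect utility earned before its block. So the interaction is a positive multiple of

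$$(A_\alpha KA_\beta G)(\mathbf 1),\tag{5}$$

where $K$ belongs to the earlier move and $G$ to the later one.

*Case 1: $\lim r'/p>0$.* By Lemmas 3(2) and 6, expression (5) converges to $\tilde Y(G^\infty\circ\Phi^\tau)$ evaluated at a diagonal point, where $e^{-\tau}=\lim r'/r$. By Lemmas 5(1) and 6, this is a positive multiple of $Y^2w$ at a diagonal point. It is positive by Lemma 5(3).

In the other two cases we write $G=x_i\varphi_i-x_j\varphi_j$ and show that eventually

$$(A_\alpha KA_\beta(x_i\varphi_i))(\mathbf 1)>0.\tag{6}$$

Interchanging $i$ and $j$ changes the sign of $K$, so the same argument makes the corresponding expression for $x_j\varphi_j$ negative. Then (5) is positive. By Lemma 3(3), $A_\beta(x_i\varphi_i)=Nx_i\tilde\varphi$, where $N>0$, the functions $\tilde\varphi$ are bounded, and $\tilde\varphi(0)$ has a limit $\ell>0$.

*Case 2: $\lim r'/p=0<\lim r/p$.* By Lemma 3(3), $x_i\tilde\varphi\to\ell\psi_i$. So the left side of (6), divided by $N$, converges to $\ell\,\tilde Y\psi_i$ at a diagonal point. This is positive by Lemma 5(2).

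*Case 3: $\lim r/p=0$.* The earlier move is now interior. The functions $K(x_i\tilde\varphi)$ are bounded and vanish when $x_i=0$. Hence they equal $x_i\chi$ with $\chi$ bounded. By Lemma 3(3),

$$\chi(0)=\frac{r^2}g\Big(\frac r{r+1}-\frac{r-g}{r-g+1}\Big)\tilde\varphi(0)\ge\frac{\tilde\varphi(0)}2 .$$

The prefix $\alpha$ leaves $o(p)$ items. A last application of Lemma 3(3) shows that the left side of (6) is a positive multiple of $\chi(0)\psi_i(\mathbf 1)+o(1)$. This is eventually positive. ∎

Theorem 1 is false without $(*)$, even for independent agents.

**Example 2.** Let two agents have independent values $(11U-5U^2)/6$, with $U$ uniform on $[0,1]$. This density is regular. The value is increasing in $U$, so the welfare is $(11S_1-5S_2)/6$, where $S_d$ is the expected welfare with values $U^d$.

For values $U^d$, a pick among $r$ items multiplies the picker's expected state by $\rho_r=r/(r+d)$. Let $s_r$ be the first mover's expected utility under alternation with $r$ items. Then $s_r=\rho_r(1+s_{r-2})$. The sequence $r/(d+2)$ satisfies the same recursion, and $\rho_r\rho_{r-2}\cdots\to0$. Hence $s_r=r/(d+2)+o(1)$.

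Exchanging the second and third turns of the alternating policy decreases $S_d$ by

$$(\rho_{p-1}-\rho_{p-2})\big[1+s_{p-3}-\rho_p(1+s_{p-4})\big]=\Big(\frac{d(d+1)}{d+2}+o(1)\Big)\frac1{p^2}.$$

Since $(11\cdot\frac23-5\cdot\frac32)/6=-\frac1{36}$, the policy $11221212\dots$ beats the alternating policy for all large $p$.

## 6 Strategic Behaviour

Kalinowski et al. (2013) consider strategic agents who know each other's preferences. We suppose instead that each agent knows her own values and observes the picks. Gkatzelis et al. (2023) show that a variant of round robin is Bayesian incentive compatible for independent priors that treat items symmetrically. Kleinberg, Sinanaj and Tardos (2026) give a condition under which agents with noisy rankings and one pick each should follow their rankings.

With correlation and several picks, an agent's values tell her which items are likely to disappear, and she might try to exploit this. For two agents with affiliated values she cannot. The proof pairs rankings that differ by a transposition, as in Hollander, Proschan and Sethuraman (1977).

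**Theorem 2.** *Consider two agents with a regular affiliated density, any number of items and any policy. If one agent picks sincerely, then after every history sincere picking maximizes the other's conditional expected utility. Hence sincere picking is a perfect Bayesian equilibrium.*

*Proof.* Fix the values of one agent, and call the other agent her opponent. Her utility is a nonnegative combination of the numbers of items she gets from the initial segments of her ranking. Fix such a segment $H$. We show by backward induction that sincere picking maximizes the expected number of items she gets from $H$.

At her turn, let $P$ be the pool of remaining items, $a$ her favourite in $P$, and $b$ another item of $P$. By induction, sincere play is optimal after either pick. We may assume $a\in H$, as otherwise no item of $H$ remains.

*Case 1: $b\notin H$.* Compare sincere play from two pools, one of which has a single extra item. Use the same turns, skipping a turn if the pool is empty. At every stage the larger pool contains the smaller and has at most one extra item. The agent gets an item of $H$ exactly when the pool meets $H$ at her turn. So the extra item raises her count by $0$ or $1$.

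Comparing both $P\setminus\{a\}$ and $P\setminus\{b\}$ with $P\setminus\{a,b\}$, we see that picking $b$ gains at most one item of $H$ later. It loses one now.

*Case 2: $b\in H$.* After picking $a$, she may use the list with $b$ first and the other items in their true order. After picking $b$, she uses the same list with $a$ first. In both cases, call the leftover item $z$.

Pair each ranking of the opponent in which $a$ precedes $b$ with the ranking that has $a$ and $b$ transposed. By affiliation, the first is at least as likely as the second, given her values. Both items are still available, so either both rankings are consistent with the history or neither is. If she picks $a$, then $z$ has the later of the two positions in the more likely ranking, and the earlier position in the other. If she picks $b$, the reverse holds. It therefore suffices to show that moving $z$ later in the opponent's ranking never lowers her count.

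Run the early and late versions side by side. They can first diverge only when the opponent takes $z$ in the early run and another item in the late run. From then on, both runs can be regarded as using the late ranking. Until they merge, the early and late pools have the form $S\cup\{v\}$ and $S\cup\{u\}$. Here $u$ is the agent's first choice in $S\cup\{u,v\}$, and $v$ is the opponent's first choice in that set. This holds initially with $u=z$.

At her turn, she takes $u$ in the late run. In the early run she either takes $v$, and the runs merge, or takes an item of $S$, which becomes the new $u$. The opponent's turn is symmetric. Thus each of her picks in the late run is at least as high on her list as the corresponding pick in the early run. As the remaining items of $H$ head her list, the claim follows. ∎

So for two agents with a regular affiliated density satisfying $(*)$, and sufficiently many items, the alternating policy has the best sincere equilibrium of all policies. We make no claim about other equilibria.

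## 7 Conclusions

We have proved that the alternating policy is the unique maximizer of expected utilitarian social welfare, up to renaming, for any fixed number of sincere agents, any regular density satisfying $(*)$, and sufficiently many items. This includes regular log-concave densities with positive or negative correlation. For two agents with regular affiliated values, sincere picking is also an equilibrium.

Several questions remain. Does log-concavity make the alternating policy optimal for every number of items? Does Theorem 1 extend to unbounded values, or to utilities given by ranks under correlation, as in the Mallows model? Does Theorem 2 hold for three or more agents?

## References

- E. Altman, B. Gaujal and A. Hordijk. Multimodularity, convexity, and optimization properties. *Mathematics of Operations Research*, 25:324–347, 2000.
- S. Bobkov and M. Ledoux. Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probability Theory and Related Fields*, 107:383–400, 1997.
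- S. Bouveret, H. Gilbert, J. Lang and G. Méroué. Constrained serial dictatorships can be fair. arXiv:2301.06086, 2023.
- S. Bouveret and J. Lang. A general elicitation-free protocol for allocating indivisible goods. In *Proceedings of IJCAI*, 2011.
- J. Dickerson, J. Goldman, J. Karp, A. Procaccia and T. Sandholm. The computational rise and fall of fairness. In *Proceedings of AAAI*, 2014.
- V. Gkatzelis, A. Psomas, X. Tan and P. Verma. Getting more by knowing less: Bayesian incentive compatible mechanisms for fair division. arXiv:2306.02040, 2023.
- B. Hajek. Extremal splittings of point processes. *Mathematics of Operations Research*, 10:543–556, 1985.
- M. Hollander, F. Proschan and J. Sethuraman. Functions decreasing in transposition and their applications in ranking problems. *Annals of Statistics*, 5:722–733, 1977.
- T. Kalinowski, N. Narodytska and T. Walsh. A social welfare optimal sequential allocation procedure. In *Proceedings of IJCAI*, 2013. arXiv:1304.5892.
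- R. Kleinberg, E. Sinanaj and É. Tardos. Price of anarchy of algorithmic monoculture. arXiv:2604.00444, 2026.
- P. Milgrom and R. Weber. A theory of auctions and competitive bidding. *Econometrica*, 50:1089–1122, 1982.
- K. Murota. Note on multimodularity and L-convexity. *Mathematics of Operations Research*, 30:658–661, 2005.
- D. Oakes. Bivariate survival models induced by frailties. *Journal of the American Statistical Association*, 84:487–493, 1989.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.

## Appendix

### A Proof of Lemma 2

Let $a_{\min}>0$ be a lower bound for all the $a_k$. Since $\dot y_k\ge a_{\min}\theta_k$,

$$\int_\tau^\infty\theta_ke^{-y_k}\,d\sigma\le e^{-y_k(\tau,x)}/a_{\min}.\tag{7}$$

Multiplying by $x_k$ gives part 1.

As $a_k=1$ when $x_k=0$, the function $a_k-1$ is $x_k$ times a smooth function. So on $Q\times[0,\infty)^n$, every derivative of positive order of

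$$(x,y)\mapsto a_k(x_1e^{-y_1},\dots,x_ne^{-y_n})$$

is $O(e^{-y_k})$. Differentiate the equation for $y$ a total of $m$ times in $x$. This gives a linear equation for the derivatives of order $m$, with zero initial data. By induction on $m$, its coefficients and its inhomogeneous term are $O(\sum_k\theta_ke^{-y_k})$. By (7) their integrals are uniformly bounded, and Gronwall's inequality gives part 2.

Finally, $J(0)=I$ and $\dot J=MJ$, where $M_{kl}=-\theta_k\,(x_l\partial_la_k)(x(\tau))=O(\theta_kx_k(\tau))$. By part 1, $\int_0^\infty\|M\|$ is uniformly bounded. Gronwall's inequality, applied to $J$ and to $J^{-1}$, gives part 3. ∎

### B Proof of Lemma 3

If controls converge to $\theta$, their functions $y$ converge uniformly on $[0,\tau]\times Q$ for every $\tau$. Indeed, these functions are uniformly Lipschitz by Lemma 2. Any subsequential limit solves the integral equation for $\theta$, whose solution is unique.

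Fix $\delta>0$ and consider the turns with $r_t\ge\delta r$. Their durations are independent, with means $1/r_t$ and total variance $O(1/r)$. By Kolmogorov's maximal inequality, the time accumulated by each agent differs from its mean by $o(1)$ in probability, uniformly over these turns. Hence $T_t=\log(r/r_t)+o(1)$ on these turns. As $\delta$ is arbitrary, the random controls converge to $\theta$ in probability. This proves the first statement of part 2. The second follows from pointwise convergence and Lemma 2.

For part 1, give turn $t$ the weight $1/r=(r_t/r)(1/r_t)$ and place it at time $\log(r/r_t)$. On bounded time intervals, the measure formed by agent $k$'s turns converges weakly to $e^{-\sigma}\theta_k(\sigma)\,d\sigma$. The turns with $r_t<\delta r$ have total weight at most $\delta$. This gives the count of turns. Together with the convergence of $y$, it also gives $c_{\omega,k}\to c_{\theta,k}$ pointwise, and hence in every $C^m(Q)$.

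For part 3, let $T$ be the duration of the block $\alpha$. Since $a_i(0)=1$, the quantity $y_i(T,0)$ is the total duration of $i$'s turns. So $\mathbf Ee^{-y_i(T,0)}=N$. Reweighting by $e^{-y_i(T,0)}/N$ keeps the durations independent and exponential, and changes the rates of $i$'s turns from $r_t$ to $r_t+1$. Writing $\tilde{\mathbf E}$ for the reweighted expectation, we have $A_\alpha(x_i\varphi)=Nx_i\tilde\varphi$ with

$$\tilde\varphi(x)=\tilde{\mathbf E}\big[e^{-(y_i(T,x)-y_i(T,0))}\varphi(x(T))\big].$$

Clearly $\tilde\varphi(0)=\varphi(0)$. By Lemma 2(2), the exponent and all its derivatives are bounded, so $\tilde\varphi$ is bounded whenever $\varphi$ is.

Now let $\theta$ be uniform and let $\alpha$ leave $o(r)$ items. On the turns with $r_t\ge\delta r$, reweighting changes the mean durations by $O(1/r)$ in total. So the random controls still converge to $\theta$, and $T\to\infty$, both in probability. We have

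$$y_i(T,x)-y_i(T,0)=\int_0^T\theta_i(\sigma)\big(a_i(x(\sigma))-1\big)\,d\sigma,$$

where $\theta_i$ now refers to the random control. Fix $\tau$. The integral up to $\tau$ converges to its value under the uniform control. By Lemma 2(1), the rest is $O(x_i(\tau))$. Also $\varphi(x(T))=\varphi(0)+O(|x(\tau)|)$, and $x(\tau)\to\Phi^\tau x$. Letting first $r\to\infty$ and then $\tau\to\infty$ gives $x_i\tilde\varphi-\varphi(0)\psi_i\to0$ pointwise. The sequence is bounded, so it converges in every $C^m(Q)$. ∎
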